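# The computational limit of the dictionary approach for spherical deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a spherical density from randomly rotated observations, when the density is a combination of $s$ atoms of a dictionary of $K$ spherical harmonics and needlets. Exhaustive search attains the ideal risk, up to a logarithm, for every $s$. We prove that for $s=K^\alpha$, $3/8<\alpha<1$, every statistical query procedure making at most $K^{c\log K/\log\log K}$ queries misses this risk by a power of $K$. So does the calibrated Lasso, even when it is run on another dictionary of that size. For spikes and sines in prime dimension $n$, the same gap occurs at every exponent $\alpha\in(1/2,1)$. The square-root bottleneck of coherence arguments is therefore the exact threshold for these procedures. We also prove lower bounds for polynomial estimators. All the results are unconditional. They rest on frequency-modulated signals which are sparse in the union of two bases and yet resemble noise.

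*AMS subject classifications:* 62G07, 62G20, 68Q17.

*Keywords:* Density deconvolution, dictionary, Lasso, oracle inequalities, needlets, statistical queries, spikes and sines.

## 1. Introduction

In spherical deconvolution, the data are
$$Z_i=R_iX_i,\qquad i=1,\dots,N, \tag{1}$$
where the $X_i$ are i.i.d. points of $\mathbb S^2$ with unknown density $f$. The $R_i$ are i.i.d. rotations with known law, independent of the $X_i$. The goal is to estimate $f$.

Healy, Hendriks and Kim [14] treated this problem with spherical harmonics, and Kim and Koo [19] obtained the minimax rates. Kerkyacharian, Pham Ngoc and Picard [18] captured local features by thresholding the needlets of [22]. Pham Ngoc and Rivoirard [25] then proposed to use both systems together, through a Lasso with data-driven weights. They asked whether a dictionary can retrieve sparsity in model (1), and proved an oracle inequality under a coherence assumption. Later results for inverse problems either keep an assumption of this kind [24] or use a combinatorial search [1].

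The same alternative appears in the basic example of sparse approximation, the union of the Dirac and Fourier bases of $\mathbb C^n$. Convex methods succeed on all signals made of at most $c\sqrt n$ spikes and sines [8, 9], and an algebraic method improves the constant in the absence of noise [10]. Candès and Plan [6] went much further for random supports and signs. They also gave a signal of sparsity of order $\sqrt n$ on which the Lasso fails, but that signal is a sinusoid which has been deleted from the dictionary.

This leaves a natural question. For the dictionaries that are actually used, is a coherence assumption needed at all? Near-dependencies between atoms prevent us from identifying the coefficients, but they do not prevent exhaustive search from estimating the function. One might expect a better algorithm, or a larger dictionary as in [16], to do the same.

Known computational lower bounds for sparse regression do not settle this. Those of Zhang, Wainwright and Jordan [27] and of Gupte, Vafa and Vaikuntanathan [13] encode a hard problem in the design. Those of Kelner, Koehler, Meka and Rohatgi [17] and of Buhai, Ding and Tiegel [5] hide a sparse dependency in an unknown covariance. Here the dictionary is fixed and known, and we are only free to choose the signal.

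We show that the classical dictionaries are already hard. For harmonics and needlets, statistical query procedures lose a polynomial factor, although their output may be any function. For spikes and sines we find the exact sparsity exponent at which this starts. To our knowledge, these are the first such lower bounds for either dictionary.

The mechanism is simple. Let $P$ be a sum of about $\log n$ random sinusoids. The signal $e^{iP}$ is nearly uncorrelated with any test function chosen in advance. At most points, however, $|P|$ is far below its maximum, and there a short Taylor expansion reproduces $e^{iP}$. This expansion uses few sinusoids, and spikes repair the few remaining points. The two parts are very large and almost cancel, so their sum does not reveal them. The idea of approximating by a polynomial on the typical range of a sum, and correcting the exceptions, comes from the work of Alman and Williams [2] on matrix rigidity; see also [11].

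Section 2 presents the dictionary and the procedures. Section 3 contains the lower bounds on the sphere and the two constructions behind them. Section 4 gives the threshold for spikes and sines. The proofs are in the Appendix.

## 2. Dictionary estimates of the density $f$

### 2.1. Preliminaries about harmonics, needlets and the noise

The sphere carries its uniform probability measure, and $\|\cdot\|$ is the $\mathbb L_2$ norm. The usual harmonics $Y_l^m$, $|m|\le l$, form an orthonormal basis of the space $\mathbb H_l$, and $\|Y_l^m\|_\infty\le\sqrt{2l+1}$. The density of $Z_1$ is $Af$, where $Af(x)=\mathbb Ef(R_1^{-1}x)$. The operator $A$ preserves constants, positivity and each $\mathbb H_l$. Throughout, we make the ordinary smoothness assumption of [19].

**Assumption 1.** For some $\nu\ge0$ and $c_0\ge1$, the singular values of $A$ on $\mathbb H_l$ lie between $c_0^{-1}(1+l)^{-\nu}$ and $c_0(1+l)^{-\nu}$ for all $l$.

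Direct observations correspond to $\nu=0$.

We recall the construction of needlets [22]. Let $b$ be a real smooth function supported in $[1/2,2]$, with $\sum_{j\ge0}b^2(t/2^j)=1$ for $t\ge1$. For each $j$, take a cubature formula exact to degree $2^{j+2}$, with $c2^{-j}$-separated nodes $\xi$ and weights $0<\lambda_{j\xi}\le C4^{-j}$. With $P_l$ the Legendre polynomials, set
$$\psi_{j\xi}(x)=\sqrt{\lambda_{j\xi}}\sum_l b(l/2^j)(2l+1)P_l(\xi\cdot x).$$
These functions are real. For every centred $g\in\mathbb L_2$ and every $k$,
$$g=\sum_{j,\xi}\langle g,\psi_{j\xi}\rangle\psi_{j\xi},\qquad |\psi_{j\xi}(x)|\le\frac{C_k2^j}{(1+2^j\operatorname{dist}(x,\xi))^k}. \tag{2}$$

For $L=2^J$, the dictionary $\Upsilon_L$ consists of the harmonics of degree at most $2L$ and the needlets of level at most $J$. Its size is $K\asymp L^2$. Let $\mathcal F_s$ be the set of densities bounded by $2$ which are linear combinations of at most $s$ atoms of $\Upsilon_L$. We write $d(f,\mathcal F_s)$ for the $\mathbb L_2$ distance to this set, and
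$$\mathcal R=\frac{sL^{2\nu}}N .$$
This is the order of the total variance of $s$ empirical coefficients at frequency $L$.

### 2.2. The ideal estimator and three kinds of procedures

Without a computational constraint, no coherence assumption is needed. The next result is standard in spirit and serves as our benchmark.

**Proposition 1.** *For every $s\ge1$ there is an estimator $\tilde f$ such that, for all densities $f\le2$,*
$$\mathbb E\|\tilde f-f\|^2\le C\left\{d(f,\mathcal F_s)^2+\mathcal R\log(KN)\right\}. \tag{3}$$

We now recall the Lasso of [25]. Let $(g_k)_{k\le K'}$ be a dictionary of spherical polynomials of unit norm, and put $\phi_k=(A^*)^{-1}g_k$. Then $\hat\beta_k=N^{-1}\sum_i\phi_k(Z_i)$ is unbiased for $\beta_k=\int g_kf$. With $f_\lambda=\sum\lambda_kg_k$, the estimate is the positive part of $\Re f_{\hat\lambda}$, where $\hat\lambda$ minimizes
$$\|f_\lambda\|^2-2\Re\sum_k\lambda_k\hat\beta_k+2\sum_k\left(\eta_{1,k}|\Re\lambda_k|+\eta_{2,k}|\Im\lambda_k|\right). \tag{4}$$
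The weights depend on a parameter $\gamma>1$:
$$\eta_{1,k}=\sqrt{\frac{2\gamma\tilde\sigma_{1,k}^2\log K'}N}+\frac{2\gamma\|\Re\phi_k\|_\infty\log K'}{3N}. \tag{5}$$
Here $\tilde\sigma_{1,k}^2$ is the inflated empirical variance of $\Re\phi_k(Z_1)$ given in [25, (19)], which is nondecreasing in $\gamma$. The weight $\eta_{2,k}$ is defined with imaginary parts.

The analysis of such an estimator uses the data only through the accuracy of some empirical means. The following definition covers every procedure of this kind. It is the statistical query model of Kearns [15], with a variance-dependent tolerance as in [12].

**Definition 1.** A *procedure with $Q$ queries* chooses $Q$ real functions $\phi\in\mathbb L_2$, adaptively and possibly at random. For each one it receives an answer, which is *admissible* if it lies within $(\operatorname{Var}\phi(Z_1)/N)^{1/2}$ of $\mathbb E\phi(Z_1)$. It then returns any function $\hat f\in\mathbb L_2$.

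Computation between queries is unrestricted. Statistics which couple several observations are covered by a second class, in the spirit of [26].

**Definition 2.** An estimator has *degree $D$* if it is a finite sum of bounded $\mathbb L_2$-valued statistics, each depending on at most $D$ observations.

## 3. Limits of the oracle properties of dictionary estimates

### 3.1. Lower bounds for harmonics and needlets

In this subsection, $3/8<\alpha<1$, $s=\lfloor K^\alpha\rfloor$ and $N\ge L^{2+2\nu}$. Constants may depend on $\alpha,\nu,c_0$ and the needlet system, but not on $L$ or $N$.

**Theorem 1.** *There is $c>0$ such that the following holds for large $L$, with*
$$Q=\left\lfloor\exp\left(c\log^2K/\log\log K\right)\right\rfloor .$$
*There is a prior $\Pi$ on $\mathcal F_s$ such that:*

*(i) almost surely, $f\ge1/2$ and $\|f-1\|^2\ge2K^c\mathcal R$;*

*(ii) for every real $\phi\in\mathbb L_2$, the answer $\int\phi$ is admissible with $\Pi$-probability at least $1-Q^{-2}$.*

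*Moreover, for every procedure with $Q$ queries, there are $f\in\mathcal F_s$ and a rule giving admissible answers such that*
$$\mathbb P\left(\|\hat f-f\|^2\ge K^c\mathcal R\right)\ge1-2/Q. \tag{6}$$

When $N$ is polynomial in $K$, the loss in (6) exceeds the bound (3) by a power of $K$. The densities involved are exactly sparse and are bounded above and below.

Apart from the constant, these densities use only atoms with frequencies in $[L/16,2L]$. The exponent $3/8$ thus concerns a single band of frequencies. It is smaller than the exponent $1/2$ of Section 4 because harmonics concentrate near the poles, and the construction uses this.

The theorem has a consequence for the Lasso computed from the actual sample.

**Corollary 1.** *Fix $\gamma>1$. Let $\Upsilon'$ be any dictionary consisting of the constant function and of centred atoms, with size $N\le K'\le Q$. There is $f\in\mathcal F_s$ for which, with probability tending to one as $L\to\infty$, the Lasso (4)–(5) over $\Upsilon'$ returns a constant. Its squared error is then at least $K^c\mathcal R$.*

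The condition $K'\ge N$ is the one imposed in [25]. For $N$ polynomial in $K$, one may take for $\Upsilon'$ the normalized harmonics and needlets up to frequency of order $\sqrt N$. The Lasso then fails on a density which is exactly sparse in its own dictionary. Adding polynomially many centred atoms, however they are designed, does not remove the failure.

**Theorem 2.** *There is $c>0$ such that, for every $D\ge2$ and $L\ge L_0(D)$, there are two priors $\Pi_0,\Pi_1$ on densities bounded by $2$ with the following properties:*

*(i) $\int d(f,\mathcal F_s)^2\,d\Pi_1\le\mathcal R$;*

*(ii) under $\Pi_0$, every estimator has Bayes risk at least $K^{c/\log^2D}\mathcal R$;*

*(iii) any $2D$ observations have the same joint law under the two priors, and every estimator of degree $D$ has the same Bayes risk under both.*

Under $\Pi_1$, therefore, exhaustive search has risk $O(\mathcal R\log(KN))$, while estimators of degree $D$ obey the bound in (ii).

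### 3.2. Sparse signals which resemble noise

Let $p$ be prime, let $G=\mathbb F_p^d$ with $d\in\{1,2\}$, and put $n=p^d$.

**Definition 3.** A random function $F:G\to\mathbb C$ with $|F|=1$ is *$(\epsilon,\rho,\tau)$-compressible* if there is a random function $H$, on the same probability space, such that:

- $H$ is a linear combination of at most $n^\epsilon$ characters, and $\|H\|_\infty\le n^6$;
- $\mathbb P(|F(z)-H(z)|>\rho)\le\tau$ for every $z\in G$.

Up to the precision $\rho$, such a function is a sum of $n^\epsilon$ sines and, on average, at most $\tau n$ spikes.

Put $M=\lceil5\log n\rceil$. Take independent uniform variables $\omega_j\in G$ and $U_j\in[0,2\pi)$, and set
$$F=e^{iP},\qquad P(z)=\sum_{j=1}^M\cos\left(2\pi\,\omega_j\cdot z/p+U_j\right). \tag{7}$$

**Proposition 2.** *For every $\epsilon>0$ there is $\delta>0$ such that (7) is $(\epsilon,n^{-10},n^{-\delta})$-compressible for large $p$. For every $\kappa\in(0,1)$ there is $c>0$ such that, for large $p$ and all $\phi:G\to\mathbb C$,*
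$$\mathbb P\Big(\Big|\sum_z\phi(z)F(z)\Big|>n^\kappa\|\phi\|_{\ell_2}\Big)\le\exp\Big(-\frac{c\log^2n}{\log\log n}\Big). \tag{8}$$

**Proposition 3.** *For every $\epsilon>0$ there is $\delta>0$ with the following property. For large $p$ and $2\le D\le\exp(\log^{1/3}n)$, put $\tau=n^{-\delta/\log^2D}$. There is an $(\epsilon,\tau,\tau)$-compressible $F$ such that every polynomial of degree at most $2D$ in $(F,\bar F)$ has the same expectation as if the $F(z)$ were independent and uniform on the unit circle.*

Both propositions remain true when $\delta$ is decreased.

## 4. The threshold for spikes and sines

Let $n$ be prime. Let $\Sigma_s\subset\mathbb C^n$ be the set of combinations of at most $s$ vectors from the canonical and Fourier orthonormal bases. We observe $Y=\mu+W$, where $W$ is standard complex Gaussian noise, and use the Euclidean norm. Least squares over $\Sigma_s$ has risk at most $C\{d(\mu,\Sigma_s)^2+s\log n\}$ for every $s\ge1$; see [4].

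In this model a query is a vector $\phi$, and an answer is admissible if it lies within $\|\phi\|$ of $\langle\mu,\phi\rangle$.

**Theorem 3.** *(i) If $s\le\sqrt n/4$, a convex program using $2n$ queries achieves $\|\hat\mu-\mu\|^2\le16s$ on $\Sigma_s$. Run on $Y$, it achieves $48s\log n$ with probability at least $1-2n^{-2}$.*

*Now let $1/2<\alpha<1$ and $s=\lfloor n^\alpha\rfloor$. There is $c>0$ such that, for large $n$:*

*(ii) For every procedure with at most $\exp(c\log^2n/\log\log n)$ queries, there are $\mu\in\Sigma_s$ and a rule giving admissible answers such that $\|\hat\mu-\mu\|^2\ge sn^c$ with probability $1-o(1)$.*

*(iii) For $2\le D\le\exp(\log^{1/3}n)$, there is a prior with $\|\mu\|_\infty\le1$ and $\mathbb E\,d(\mu,\Sigma_s)^2\le s$, under which every polynomial $\hat\mu$ of degree at most $D$ in $(Y,\bar Y)$ satisfies*
$$\mathbb E\|\hat\mu-\mu\|^2\ge s\,n^{c/\log^2D}.$$
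*Its moments up to order $2D$ equal those of a product prior under which this bound holds for all estimators.*

Part (i) is the classical coherence argument, applied to the Dantzig selector [7]. Part (ii) shows that its exponent $1/2$ cannot be improved with polynomially many queries. In (iii), any polylogarithmic degree loses a factor $n^{c'/(\log\log n)^2}$, although no coordinate of the signal exceeds the noise level.

These results have three limitations. They concern the procedures defined above, and we do not prove hardness for all polynomial-time algorithms. The exponents $c$ are small, so the theorems say nothing about experiments of the size reported in [25]. Finally, we do not know whether $3/8$ is the exact exponent for a band of frequencies on the sphere.

## Appendix

### A.1. Proof of Proposition 1

We use medians of means on a net; see [20]. In the span of each set of at most $2s$ atoms, choose a $1/2$-net of the real functions of unit norm. The union $\mathcal N$ of these nets satisfies $\log|\mathcal N|\le Cs\log K$. For $g\in\mathcal N$, the variable $((A^*)^{-1}g)(Z_1)$ has mean $\langle f,g\rangle$ and variance at most $CL^{2\nu}$, because $Af\le2$.

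Let $B=\lceil8\log(N|\mathcal N|)\rceil$. If $B>N$, then $\tilde f=1$ satisfies (3). Otherwise, form $B$ blocks of $\lfloor N/B\rfloor$ observations, and let $\hat\beta_g$ be the median of the block means. By the inequalities of Chebyshev and Hoeffding, with probability at least $1-1/N$,
$$\max_{g\in\mathcal N}|\hat\beta_g-\langle f,g\rangle|\le t:=CL^\nu\sqrt{B/N}.$$
Let $\tilde f$ minimize $\max_g|\hat\beta_g-\langle\cdot,g\rangle|$ over the compact set $\mathcal F_s$. On the event above, every $f'\in\mathcal F_s$ satisfies
$$\|\tilde f-f'\|\le2\max_g|\langle\tilde f-f',g\rangle|\le4(t+\|f-f'\|).$$
Outside this event the squared loss is at most $4$. This gives (3). ∎

### A.2. Proof of Proposition 2

*Compressibility.* Let $0<\eta<1$, $k=\lceil\eta\log n\rceil$ and $H=\sum_{j<k}(iP)^j/j!$. Then $\|H\|_\infty\le e^M\le n^6$. The number of characters in $H$ is at most
$$\binom{2M+k}k\le\left(\frac{e(2M+k)}k\right)^k\le n^{2\eta\log(12e/\eta)},$$
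which is at most $n^\epsilon$ for small $\eta$. Since $P$ is real, Taylor's formula gives
$$|F-H|\le|P|^k/k!\le(e|P|/k)^k. \tag{9}$$
Put $t=\eta e^{-1-10/\eta}$. If $|P(z)|\le t\log n$, the right side of (9) is at most $n^{-10}$. By Hoeffding's inequality,
$$\mathbb P(|P(z)|>t\log n)\le2e^{-t^2\log^2n/(2M)}\le n^{-t^2/11}.$$
So $\delta=t^2/11$ works.

*Proof of (8).* We bound high moments by sorting tuples of points according to their linear relations. The next lemma shows that a class of tuples with large total weight has a small correlation.

**Lemma 1.** *For every subspace $V\subset\mathbb F_p^q$ there is an integer $0\le\ell\le q$ with the following properties.*

*(a) Identify $V^d$ with a subset of $G^q$. If $\|\phi\|_{\ell_2}=1$, then $\sum_{z\in V^d}\prod_{i\le q}|\phi(z_i)|\le n^{\ell/2}$.*

*(b) If $g_1,\dots,g_q:\mathbb F_p\to\mathbb C$ have modulus one, and their normalized Fourier coefficients have modulus at most $0.8$, then $|\mathbb E_{v\in V}\prod_ig_i(v_i)|\le0.8^\ell$.*

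**Proof.** Consider the matroid of the coordinate functionals on $V$, with rank function $\operatorname{rk}$. Its bases are the sets $B$ for which $v\mapsto v_B$ is a bijection from $V$ onto $\mathbb F_p^B$. Choose two bases $B_1,B_2$ with largest union, and put $\ell=|B_1\cap B_2|$.

For (a), use $|\phi|\le1$ to discard the factors outside $B_1\cup B_2$. The Cauchy–Schwarz inequality bounds the sum by
$$\Big(\sum_{z\in V^d}\prod_{i\in B_1}|\phi(z_i)|^2\Big)^{1/2}\Big(\sum_{z\in V^d}\prod_{i\in B_2\setminus B_1}|\phi(z_i)|^2\Big)^{1/2}=n^{\ell/2}.$$

For (b), we use the matroid union theorem [23], which states that
$$|B_1\cup B_2|=\min_S\{|S|+2\operatorname{rk}(S^c)\}.$$
For a minimizer $S$, equality holds throughout
$$|B_1\cup B_2|\le|S|+|B_1\setminus S|+|B_2\setminus S|\le|S|+2\operatorname{rk}(S^c).$$
Hence $B_1\cap B_2\subset S\subset B_1\cup B_2$ and $|B_j\setminus S|=\operatorname{rk}(S^c)$.

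Let $V_0\subset\mathbb F_p^S$ consist of the vectors of $V$ which vanish outside $S$. Its dimension is $\dim V-\operatorname{rk}(S^c)=|B_j\cap S|$, so it projects bijectively onto $\mathbb F_p^{B_j\cap S}$. It follows that a vector of $V_0^\perp\subset\mathbb F_p^S$ is determined by its coordinates in $S\setminus B_j$, for each $j$.

The set $S$ is the disjoint union of $B_1\cap B_2$, $S\setminus B_1$ and $S\setminus B_2$. By Fourier expansion, the mean of $\prod_ig_i(v_i)$ over any coset of $V_0$ in $V$ has modulus at most
$$\sum_{k\in V_0^\perp}\prod_{i\in S}|\hat g_i(k_i)|\le0.8^\ell\sum_{k\in V_0^\perp}\prod_{i\in S\setminus B_1}|\hat g_i(k_i)|\prod_{i\in S\setminus B_2}|\hat g_i(k_i)|.$$
The last sum is at most $1$, by the Cauchy–Schwarz inequality and Parseval's identity. ∎

Let $h(t)=e^{i\cos t}=\sum_ki^kJ_k(1)e^{ikt}$. The Bessel coefficients satisfy $|J_0(1)|<0.77$ and $|J_k(1)|\le2^{-|k|}/|k|!$. In particular $\sum_k|J_k(1)|\le3$.

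Let $q\ge4$ be even and $\|\phi\|_{\ell_2}=1$. Put $h_i=h$ for $i\le q/2$ and $h_i=\bar h$ otherwise. By independence,
$$\mathbb E\Big|\sum_z\phi(z)F(z)\Big|^q\le\sum_{z\in G^q}|m(z)|^M\prod_i|\phi(z_i)|,\qquad m(z)=\mathbb E\prod_ih_i(2\pi\omega_1\cdot z_i/p+U_1).$$

Given $z\in G^q$, let $V(z)\subset\mathbb F_p^q$ be the annihilator of all $k\in\{-q,\dots,q\}^q$ with $\sum k_iz_i=0$. Then $z\in V(z)^d$, and at most $(2q+1)^{q^2}$ subspaces arise in this way.

Define $m'(z)$ like $m(z)$, but with $(\omega_1\cdot z_i)_i$ replaced by a uniform vector of $V(z)$. In the Fourier expansions of $m(z)$ and $m'(z)$, the terms with $\|k\|_\infty\le q$ coincide. Therefore
$$|m(z)-m'(z)|\le q3^{q-1}\sum_{|k|>q}|J_k(1)|\le\frac{(3/2)^q}{q!}\le0.8^q.$$
For large $p$ and each value of $U_1$, the functions $v\mapsto h_i(2\pi v/p+U_1)$ satisfy the hypothesis of Lemma 1(b). Thus $|m(z)|\le2\cdot0.8^\ell$, where $\ell$ is the integer attached to $V(z)$. Since $0.8^M\le n^{-1/2}$ and $2^M\le n^4$, Lemma 1(a) gives
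$$\mathbb E\Big|\sum_z\phi(z)F(z)\Big|^q\le n^4(2q+1)^{q^2}.$$
Take for $q$ the largest even integer below $\kappa\log n/(2\log\log n)$. Markov's inequality then bounds the probability in (8) by $n^{4-\kappa q/2}$. ∎

### A.3. Proof of Proposition 3

Two known devices are used. A Gaussian vector with large covariance is almost uniform modulo a lattice [21], and almost independence can be corrected by a mixture [3].

Let $m=\lceil64D^2\log n\rceil$. By Hoeffding's inequality and a union bound, there are $\omega_1,\dots,\omega_m\in G$ such that
$$C(z):=\frac1m\sum_j\cos(2\pi\omega_j\cdot z/p)$$
satisfies $|C(z)|\le1/(4D)$ for all $z\ne0$. Let $P$ be the centred real Gaussian field with covariance $8\log n\cdot C(z-z')$. It is a combination of at most $2m$ characters.

Let $\mathcal B=\{\beta\in\mathbb Z^G:0<\|\beta\|_1\le2D\}$. For $\beta\in\mathcal B$ we have $\|\beta\|_1^2\le2D\|\beta\|_2^2$, so $\operatorname{Var}\langle\beta,P\rangle\ge4\|\beta\|_2^2\log n$. Hence the numbers $c_\beta=\mathbb Ee^{i\langle\beta,P\rangle}$ satisfy
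$$0<c_\beta\le n^{-2\|\beta\|_2^2},\qquad\sum_{\beta\in\mathcal B}c_\beta\le(1+3n^{-2})^n-1\le4/n.$$
With probability $1-4/n$, put $F=e^{iP}$. Otherwise, draw $F$ from the density
$$1-(n/4-1)\sum_{\beta\in\mathcal B}c_\beta\prod_z\zeta_z^{-\beta_z}$$
with respect to the law of independent uniform phases $(\zeta_z)$. This function is real and nonnegative, and its integral is one. Under the mixture, $\mathbb E\prod_zF(z)^{\beta_z}=0$ for all $\beta\in\mathcal B$. This is the required equality of moments.

Put $H=0$ in the second component of the mixture, and also when $\|P\|_\infty>6\log n$. These events have total probability at most $4/n+2n^{-5/4}$. In the remaining case, take $H=\sum_{j<k}(iP)^j/j!$ with $k=\lceil\eta\log n/\log D\rceil$. Then $\|H\|_\infty\le n^6$. The number of characters in $H$ is at most
$$\binom{2m+k}k\le(400D^3/\eta)^k\le n^\epsilon$$
if $\eta$ is small, uniformly in $D$.

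By (9), $|F-H|\le e^{-k}$ wherever $|P|\le k/e^2$. At a given point, this last condition fails with probability at most $2\exp(-k^2/(16e^4\log n))$. Since $16e^4<900$ and $\log n/\log^2D\ge\log^{1/3}n$, we may take $\delta=\eta^2/1000$. ∎

### A.4. From the discrete torus to the sphere

A quantity is called *negligible* if it is $O(L^{-j})$ for every $j$, uniformly in the other indices. For functions, this refers to the supremum norm.

Put $\epsilon=\frac14\min(8\alpha/3-1,\,1-\alpha)$. Let $0<\kappa\le\epsilon/20$ be a constant, to be chosen later. Set
$$u=sL^{10\kappa},\qquad r=\min(1,u^{2/3}/L),\qquad\Delta=\frac u{rL^2},\qquad\Gamma=\frac1\Delta+\frac{L\Delta}r.$$
For large $L$ we have $L^{2\alpha}\le u\le L^{2-\epsilon}$. If $u\le L^{3/2}$, then $\Delta=u^{1/3}/L$ and $\Gamma=2Lu^{-1/3}$. Otherwise $r=1$ and $\Gamma\le2u/L$. In both cases,
$$L^{-3/4}\le\Delta\le r,\qquad r\ge L^{-1/2},\qquad\Gamma\le2\min(uL^{-4\epsilon},L^{1-\epsilon}). \tag{10}$$
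The bound on $\Gamma/u$ is where $\alpha>3/8$ is needed.

Let $\theta$ be the colatitude and $\varphi$ the longitude. Fix a smooth function $0\le\chi\le1$, compactly supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. Put $w(\theta)=\chi((\theta-r)/\Delta)$. On the support of $w$ we have $\sin\theta\asymp r$, and $\|w\|^2\asymp u/L^2$.

**Lemma 2.** *Let $\sigma\in[L/4,L/2]$, and let $m$ be an integer with $|m|\le(L/2)\sin r$. Up to a negligible error, $g=w(\theta)e^{i(\sigma\theta+m\varphi)}$ is a combination of at most $3\Gamma L^\kappa$ harmonics with degrees in $[L/8,L]$.*

**Proof.** Let $\mathcal L$ be the nonnegative Laplacian of the sphere. Put $E=\sigma^2+m^2/\sin^2r$, and write $E=l_0(l_0+1)$ with $L/4-1\le l_0\le L/\sqrt2$. On functions $v(\theta)e^{i(\sigma\theta+m\varphi)}$, the operator $\mathcal L-E$ acts by
$$v\mapsto-v''-(2i\sigma+\cot\theta)v'+\left[m^2(\sin^{-2}\theta-\sin^{-2}r)-i\sigma\cot\theta\right]v.$$
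Use the variable $t=(\theta-r)/\Delta\in[0,1]$. Since $1/L\le\Delta\le r$, all the coefficients of this operator, and each of their $t$-derivatives, are
$$O(L/\Delta+L^2\Delta/r)=O(L\Gamma).$$
Hence $\|(\mathcal L-E)^jg\|\le C_j(L\Gamma)^j$. As $|l(l+1)-E|\ge L|l-l_0|/4$, we obtain
$$|\langle g,Y_l^m\rangle|\le C_j\left(4\Gamma/|l-l_0|\right)^j.$$
Only the order $m$ occurs in $g$. Since $\|Y_l^m\|_\infty\le\sqrt{2l+1}$, the terms with $|l-l_0|>\Gamma L^\kappa$ have a negligible sum. The remaining degrees lie in $[L/8,L]$, because $\Gamma L^\kappa=o(L)$. ∎

Choose a prime $p\in[rL^{1-2\kappa},2rL^{1-2\kappa}]$, and let $G=\mathbb F_p^2$. Then $L^{1/2}\le n\le L^2$. In the coordinates $y=(\theta/r,\varphi)\in[0,2\pi)^2$, define for $z\in\{0,\dots,p-1\}^2$
$$B_z(y)=\chi\Big(\frac{py_1}{2\pi}-z_1\Big)\chi\Big(\frac{py_2}{2\pi}-z_2\Big),\qquad e_z=w\,e^{iL\theta/3}B_z,\qquad\mathcal EF=\sum_zF(z)e_z.$$
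The $e_z$ are extended by zero outside the support of $w$.

Let $I=\{z:e_z\ne0\}$. The functions $e_z$, $z\in I$, are supported in disjoint cells of diameter $O(L^{2\kappa-1})$ and area of order $v:=L^{4\kappa-2}$. Let $I_0\subset I$ index the cells on which $w=1$. By (10), the cells are much narrower than $\Delta$, and each contains many periods of $e^{iL\theta/3}$. Thus
$$|I|\asymp|I_0|\asymp uL^{-4\kappa},\qquad\|e_z\|^2\le Cv,\qquad\|\Re(\zeta e_z)\|^2\ge cv\quad(z\in I_0,\ |\zeta|=1). \tag{11}$$

**Lemma 3.** *(a) For every character $F$, the function $\mathcal EF$ is, up to a negligible error, a combination of $O(\Gamma L^{3\kappa})$ harmonics with degrees in $[L/8,L]$.*

*(b) Each $e_z$ differs negligibly from a combination $\tilde e_z$ of $O(L^{4\kappa})$ needlets of levels $J-3,\dots,J$.*

**Proof.** For $F(z)=e^{2\pi i\omega\cdot z/p}$, a direct computation of Fourier coefficients gives
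$$\sum_zF(z)B_z(y)=\sum_{k\equiv\omega\ (\mathrm{mod}\ p)}\hat\chi(k_1/p)\hat\chi(k_2/p)e^{ik\cdot y},\qquad\hat\chi(t)=\int\chi(x)e^{-2\pi itx}dx.$$
The terms with $\|k\|_\infty>pL^\kappa$ have a negligible sum. Lemma 2 applies to the $O(L^{2\kappa})$ other terms, with $\sigma=L/3+k_1/r$ and $m=k_2$. This proves (a).

The indicator of $z$ is an average of unimodular multiples of characters. By (a), $e_z$ therefore differs negligibly from a function with degrees in $[L/8,L]$. The expansion (2) of that function involves only the levels $J-3,\dots,J$. By localization, a needlet centred farther than $L^{2\kappa-1}$ from the cell has a negligible coefficient. By separation, there are $O(L^{4\kappa})$ other centres. This proves (b). ∎

**Lemma 4.** *Let $F$ be $(\epsilon,\rho,\tau)$-compressible, with $\tau\le L^{-40\kappa}$. On an event $\Omega$ with $\mathbb P(\Omega^c)\le CL^{-30\kappa}$, there is a real function $g$, combining at most $s-1$ atoms with degrees in $[L/16,2L]$, such that*
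$$|g-\Re\mathcal EF|\le\rho w+L^{-5}. \tag{12}$$

**Proof.** Let $I_1=\{z\in I:|F(z)-H(z)|>\rho\}$. The function
$$\mathcal EH+\sum_{z\in I_1}(F(z)-H(z))e_z$$
differs from $\mathcal EF$ by at most $\rho w$. Apply Lemma 3 to each character of $H$ and to each $e_z$, and take the real part. All coefficients are bounded by a power of $L$, so the total error is negligible and (12) holds.

Taking the real part at most doubles the number of harmonics. By (10), this number is
$$O(n^\epsilon\Gamma L^{3\kappa})=O(sL^{13\kappa-2\epsilon})=o(s).$$
The number of needlets is $O(L^{4\kappa}|I_1|)$, and its expectation is $O(u\tau)=O(sL^{-30\kappa})$. Let $\Omega$ be the event that it is at most $s/2$, and apply Markov's inequality. ∎

### A.5. Proofs of Theorem 1 and Corollary 1

Take $F$ and $\delta=\delta(\epsilon)$ from Proposition 2, and put $\kappa=\min(\epsilon/20,\delta/80)$. Lemma 4 applies with $\rho\le L^{-5}$. We condition on $\Omega$. By (11) and (12),
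$$\|g\|_\infty\le2,\qquad\|g\|^2\ge cu/L^2. \tag{13}$$

Fix a real $\psi\in\mathbb L_2$. The cells are disjoint, so $\sum_z|\langle e_z,\psi\rangle|^2\le Cv\|\psi\|^2$. Apply (8) with exponent $\kappa/2$ to these coefficients, and use (12). Outside an event of conditional probability at most $\exp(-c'\log^2L/\log\log L)$,
$$|\langle g,\psi\rangle|\le CL^{3\kappa-1}\|\psi\|. \tag{14}$$
This probability is at most $Q^{-2}$ if the constant in the definition of $Q$ is small.

Let $\Pi$ be the law of
$$f=1+ag,\qquad a=c_1L^{1+\nu-3\kappa}N^{-1/2},$$
where $c_1$ is a small constant. Since $g$ is centred and $a\le1/4$, we have $f\in\mathcal F_s$ and $f\ge1/2$. By (13), $\|f-1\|^2\ge c''L^{4\kappa}\mathcal R$. This proves (i).

For (ii), let $\psi$ be the projection of $A^*\phi$ onto the degrees in $[L/16,2L]$. Assumption 1 gives $\|\psi\|\le CL^{-\nu}\|\phi-\int\phi\|$. When (14) holds,
$$\Big|\mathbb E\phi(Z_1)-\int\phi\Big|=a|\langle g,\psi\rangle|\le Cc_1N^{-1/2}\Big\|\phi-\int\phi\Big\|.$$
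Since $Af\ge1/2$, we also have $\operatorname{Var}\phi(Z_1)\ge\frac12\|\phi-\int\phi\|^2$. So (ii) holds for small $c_1$.

To prove (6), answer $\int\phi$ whenever this is admissible, and give the true mean otherwise. Fix the internal randomness of the procedure, and consider the run in which every answer is $\int\phi$. Its queries and its output $\hat f_0$ do not depend on $f$. We may assume that $\hat f_0$ is real.

With $\Pi$-probability at least $1-(Q+1)Q^{-2}$, this run is the actual one and (14) holds for $\psi=\hat f_0-1$. By (13), we then have $|\langle g,\psi\rangle|\le\frac12\|g\|\|\psi\|$. Hence
$$\|\hat f_0-f\|^2=\|\psi-ag\|^2\ge\tfrac34\|f-1\|^2\ge K^c\mathcal R.$$
Averaging over the internal randomness and using Fubini's theorem gives a density satisfying (6). ∎

We turn to Corollary 1. Apply (ii) to the real and imaginary parts of the $\phi_k$ attached to the centred atoms. These functions are centred, and $2K'Q^{-2}<1$. So some $f\in\mathcal F_s$ satisfies (i) and
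$$|\Re\beta_k|\le\sigma_{1,k}/\sqrt N,\qquad\sigma_{1,k}^2=\operatorname{Var}\Re\phi_k(Z_1),$$
for all these $k$, together with the same bounds for imaginary parts.

Fix $1<\gamma'<\gamma$. We have $N\le K'\le\exp(\sqrt N)$ for large $L$, so Theorem 1 and Section A.3 of [25] apply. They show that, with probability tending to one, for all $k$,
$$|\Re(\hat\beta_k-\beta_k)|\le\eta_{1,k}(\gamma'),\qquad\sigma_{1,k}^2\le2\tilde\sigma_{1,k}^2(\gamma'),$$
and likewise for imaginary parts. On this event, (5) gives for every centred atom and large $L$
$$|\Re\hat\beta_k|\le\left(1+(\log K')^{-1/2}\right)\eta_{1,k}(\gamma')\le\sqrt{\gamma/\gamma'}\,\eta_{1,k}(\gamma')\le\eta_{1,k}(\gamma).$$
In the same way, $|\Im\hat\beta_k|\le\eta_{2,k}(\gamma)$.

By orthogonality, the criterion (4) is the sum of a term in the coefficient of the constant and a term in the other coefficients $\lambda'$. The second term is at least $\|f_{\lambda'}\|^2$ and vanishes at $\lambda'=0$. Every minimizer therefore has $f_{\lambda'}=0$. Finally, no constant is closer to $f$ than $1$ is. ∎

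### A.6. Proof of Theorem 2

Take $\delta$ from Proposition 3, and put $\kappa=\min(\epsilon/20,\delta/(80\log^2D))$. For any unimodular $F$, define
$$f=1+a\,\Re\sum_{z\in I}F(z)\tilde e_z,\qquad a=c_1L^{1+\nu-2\kappa}N^{-1/2}.$$
This is a density with values in $[1/2,2]$, and $\|f-1\|^2\le CL^{6\kappa}\mathcal R$. Let $\Pi_1$ be its law when $F$ is given by Proposition 3. Let $\Pi_0$ be its law when the phases are independent and uniform.

Under $\Pi_1$, Lemma 4 applies with $\rho=\tau\le L^{-40\kappa}$. Compare $f$ with $1+ag\in\mathcal F_s$ on $\Omega$, and with $1$ on $\Omega^c$. This gives
$$\mathbb E\,d(f,\mathcal F_s)^2\le Ca^2(\tau^2uL^{-2}+L^{-10})+CL^{-24\kappa}\mathcal R=o(\mathcal R),$$
which proves (i).

For (ii), fix $z\in I_0$. Condition on the other phases and on the unordered pair $\{F(z),-F(z)\}$. Two equally likely densities $f_+$ and $f_-$ remain. By (11), the integral of $(f_+-f_-)^2$ over the cell of $z$ is at least $ca^2v$. By Assumption 1,
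$$\chi^2(Af_+,Af_-)\le2\|A(f_+-f_-)\|^2\le Ca^2L^{-2\nu}v\le1/N$$
when $c_1$ is small. By Pinsker's inequality, the two laws of the sample are at total variation distance at most $1/\sqrt2$. Le Cam's two-point bound shows that every estimator has expected squared loss at least $c'a^2v$ on this cell. Summing over $I_0$ gives a Bayes risk of at least $c''L^{6\kappa}\mathcal R$. Since $\kappa\log^2D$ is bounded below, (ii) follows.

Finally, $f$ is affine in $(F,\bar F)$. The joint density of $2D$ observations is thus a polynomial of degree at most $2D$ in $(F,\bar F)$. Expanding the square shows that the same holds for the risk of an estimator of degree $D$. Proposition 3 gives (iii). ∎

### A.7. Proof of Theorem 3

*(i)* Let $\Phi$ be the $n\times2n$ matrix of atoms, and let $\mu=\Phi\lambda$ with $\lambda$ $s$-sparse. Suppose that $\|\hat\beta-\Phi^*\mu\|_\infty\le t$. Let $\hat\lambda$ have least $\ell_1$ norm subject to $\|\Phi^*\Phi\hat\lambda-\hat\beta\|_\infty\le t$, and put $h=\hat\lambda-\lambda$. Then
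$$\|\Phi^*\Phi h\|_\infty\le2t,\qquad\|h\|_1\le2s\|h\|_\infty,\qquad\|h\|_\infty\le2t+n^{-1/2}\|h\|_1.$$
Hence $\|h\|_1\le8st$ and $\|\Phi h\|^2\le16st^2$. For queries, take $t=1$. For $\hat\beta=\Phi^*Y$, take $t^2=3\log n$.

*A window.* Put $\epsilon=\alpha-1/2$. Let $F$ be $(\epsilon,\rho,\tau)$-compressible on $\mathbb F_n$, with $n^{\alpha-1}\le\tau=o(1)$. Represent points by integers $|x|<n/2$, and set
$$u=s\tau^{-1/3},\qquad B=\lceil n/u\rceil,\qquad\ell=\lceil20\log n\rceil,\qquad w(x)=\Big(\frac1B\sum_{j=0}^{B-1}e^{2\pi ijx/n}\Big)^\ell.$$
The average in brackets has modulus at most $\min(1,u/(2|x|))$, and it differs from $1$ by at most $4\pi|x|/u$. Therefore $|w|\le1$ everywhere, $|w|\le n^{-13}$ for $|x|>u$, and $|w|\ge1/2$ for $|x|\le u/(8\pi\ell)$. In particular, $cu/\log n\le\|w\|^2\le4u$.

Let $F'=F$ at the points with $|x|\le u$ and $|F(x)-H(x)|>\rho$, and let $F'=H$ elsewhere. The vector $wH$ uses at most $\ell Bn^\epsilon=O(\sqrt n\log n)$ sines, which is less than $s/2$. The expected number of nonzero entries of $w(F'-H)$ is at most $3u\tau$. So there is an event $\Omega$ such that
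$$wF'\in\Sigma_s\ \text{on }\Omega,\qquad\mathbb P(\Omega^c)\le6\tau^{2/3},\qquad\|wF'-wF\|^2\le3u\rho^2+n^{-12}. \tag{15}$$

*(ii)* Use Proposition 2 with $\delta\le1-\alpha$ and $\kappa=\delta/12$. Condition on $\Omega$, and put $\mu=wF'/(2n^\kappa)$. Then
$$\|\mu\|^2\ge csn^{\delta/6}/\log n.$$
By (8) and (15), each fixed $\phi$ satisfies $|\langle\mu,\phi\rangle|\le\|\phi\|$, except with probability at most $2\exp(-c'\log^2n/\log\log n)$.

As in Section A.5, answer $0$ whenever this is admissible, and let $\hat\mu_0$ be the output of the run with all answers equal to $0$. By a union bound, with probability $1-o(1)$ this run is the actual one and $|\langle\mu,\hat\mu_0\rangle|\le\|\hat\mu_0\|$. In that case $\|\hat\mu_0-\mu\|^2\ge\|\mu\|^2-1$. Fubini's theorem gives (ii).

*(iii)* Use Proposition 3 with $\delta\le(1-\alpha)/3$, and put $\mu=wF$. By (15),
$$\mathbb E\,d(\mu,\Sigma_s)^2\le3u\tau^2+n^{-12}+24u\tau^{2/3}=o(s).$$
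The risk of a polynomial estimator of degree $D$ is a polynomial of degree at most $2D$ in $(F,\bar F)$. Its expectation is therefore unchanged if the phases are made independent and uniform.

Under this product prior, apply the two-point bound to the sign of $F(x)$. It gives every estimator an expected loss bounded below by an absolute constant at each $x$ with $|w(x)|\ge1/2$. The Bayes risk is thus at least $cu/\log n$. Since $\log(1/\tau)\ge\delta\log^{1/3}n$, this exceeds $s\tau^{-1/4}=s\,n^{\delta/(4\log^2D)}$ for large $n$. ∎
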